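# Bounding the Noise Tolerance of Minimum-Rank Decision Trees

Claude

*Autonomous unpublished manuscript*

## 1 Decision trees of minimum rank on noisy samples

In Valiant's [13] model, decision trees of fixed rank are learned by Ehrenfeucht and Haussler's [5] algorithm FINDMIN, which returns a tree of least rank consistent with the sample. Elomaa [6] extended this result to $m$-valued attributes and $m$ classes and reported on two heuristic additions. Attribute selection worked well. Pruning the trees grown from noisy data did not, and he suggested that trees of minimum rank may themselves be unsuitable for later processing. The noise-tolerant algorithms of Elomaa and Kivinen [7] and Sakakibara [12] leave this question open, since they give up consistency during the search.

We prove that the suggestion is right in the worst case, and we determine the exponent of the noise rate at which it becomes so. Fix $m$ and the rank $r$ of the target. Let $n$ be the number of attributes and $\eta\le1/2$ the rate of random classification noise. The following hold with high probability.

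- Let $\eta\ge n^{-a}$ with $a<r$. For each sample size from a polynomial in $n$ up to $2^{n^c}$, where $c>0$ is a constant, there is a distribution under which *no pruning of any consistent tree of minimum rank* beats guessing by more than $o(1)$. For $r=1$ the target is a single attribute (Theorem 5).
- Let $\eta\le n^{-a}$ with $a>r$, and take at least $n^{r+1}$ examples from any distribution. If a consistent tree exists, then one of minimum rank has error $o(1)$ (Theorem 7).

Allowing the rank to exceed the minimum by $s<r$ moves this threshold from $n^{-r}$ to $n^{-(r-s)}$. Each extra unit of rank thus buys a factor of about $n$ in noise tolerance. We also give an example with the uniform distribution and attributes of varying arity in which, over wide ranges of sample sizes, FINDMIN guided by information gain omits the only relevant attribute altogether (Theorem 9).

We know of no earlier lower bound of this kind. Dahiya and Mahajan [4] compare rank with other complexity measures of exactly represented functions. Kearns and Mansour's [8] pruning algorithm competes with the best pruning of a given tree, whereas our bound applies to that best pruning. Lower bounds for greedy tree growing, such as [2], concern particular splitting rules. In the terminology of Mallinar et al. [9], our trees overfit catastrophically, in contrast to Manoj and Srebro's [10] shortest consistent programs. Our constructions use the familiar ability of many-valued irrelevant attributes to split a sample, discussed by Quinlan [11].

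Attributes and classes take values in $\{0,\dots,m-1\}$. Every internal node of a tree has $m$ sons, and no attribute is tested twice on a path. A leaf has rank 0. If $r_1\ge r_2$ are the two largest ranks among the subtrees of the root of $T$, then
$$\operatorname{rank}(T)=\max\{r_1,\ r_2+1\}.$$
This is equivalent to the definition in [6]. By induction, raising the ranks of disjoint subtrees by at most $s$ raises the rank of $T$ by at most $s$. Removing a repeated test never raises the rank, and we do so without comment.

A *sample* $S$ consists of $N$ independent examples. An instance $x$ is drawn from a distribution $D$. It is labeled $f(x)$ with probability $1-\eta$, and with a uniformly chosen other class otherwise (cf. [1]). Accuracy and error are measured against $f$ under $D$.

Let $\operatorname{rank}(S)$ be the least rank of a tree consistent with $S$. The *excess* of a consistent tree $T$ is $\operatorname{rank}(T)-\operatorname{rank}(S)$. A *pruning* of $T$ is obtained by replacing any subtrees by leaves and then labeling all leaves arbitrarily. These choices may be made with full knowledge of $f$ and $D$.

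At each internal node, choose one son of largest rank. Call the edge to it *heavy* and the other edges *light*. The counting behind the size bounds of [5, 6] has the following weighted form.

**Lemma 1** (i) *Every path in a tree of rank $j$ has at most $j$ light edges, and the tree has at most $(mn)^j$ leaves.*

(ii) *Suppose the attributes are partitioned into groups that are independent under $D$. For a leaf $\lambda$ and a group $G$, let $p_G(\lambda)$ be the probability that the attributes of $G$ pass their tests on the path to $\lambda$. Let $\ell_G(\lambda)$ be the number of light edges at these tests. If $G$ has $\nu$ attributes, then for every $\ell\ge0$,*
$$\sum_{\lambda:\ \ell_G(\lambda)=\ell,\ \Pr[\lambda]>0}\frac{\Pr[\lambda]}{p_G(\lambda)}\ \le\ \frac{(m\nu)^\ell}{\ell!}.$$

*Proof.* The rank never increases along a path, and it decreases at every light edge. A leaf is determined by the attributes at which its path takes a light edge, together with the choice of light edge at each. So there are at most $\sum_{i\le j}\binom ni(m-1)^i\le(mn)^j$ leaves.

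For (ii), we have $\Pr[\lambda]=\prod_G p_G(\lambda)$. Each summand is therefore the probability that the attributes outside $G$ pass their tests on the path to $\lambda$. For fixed values of those attributes, the encoding above shows that at most $\binom\nu\ell(m-1)^\ell$ leaves with $\ell_G=\ell$ are compatible with them. Take expectations. ∎

## 2 Samples on which pruning fails

We supply $\rho$ groups of irrelevant attributes. Each can be read at the price of one unit of rank, and together they just suffice to tell the examples apart. A path that spends its light edges on the target has too few left for these groups. It then typically ends in a leaf large enough to contain conflicting labels.

Fix $m\ge2$, integers $0\le s<r$, and a real $0<a<r-s$. Let $C$ be the least positive integer for which
$$\gamma=(r-s)\frac{C}{C+1}-a>0,\qquad\text{and put}\qquad c=\frac{\min\{\gamma,1/2\}}{4r+8}.$$
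Throughout this section $n$ is sufficiently large, $n^C\le N\le2^{n^c}$, and $n^{-a}\le\eta\le1/2$. Hidden constants depend only on $m,r,s,a$. Set
$$k=\lceil n^c\rceil,\qquad w=12k^2,\qquad u=m(w+1)k^2=O(k^4).$$
Let $\rho$ be the least integer with $(n/(4k))^\rho\ge uN$, and let $\beta=(uN)^{1/\rho}$. Let $B=uL$ be the least multiple of $u$ that is at least $\beta$.

The bounds on $N$ give $C+1\le\rho\le k$. The minimality of $\rho$ then gives
$$\frac{n^{C/(C+1)}}{4k}\le\beta\le\frac n{4k}.$$
Since $c\le1/24$, we have $\beta\ge2uk$. Hence $B\le\beta(1+1/(2k))$, and
$$N\le B^{\rho-1}L=B^\rho/u\le2N.\tag{1}$$
We also have
$$\min\{\eta(B/k^2)^{r-s},\ B/k^2\}\ \ge\ 2muk^{r+3}.\tag{2}$$
Indeed, the two terms on the left are at least $n^\gamma/(4k^3)^r$ and $n^{1/2}/(4k^3)$. By the choice of $c$ both are $\Omega(k^{r+8})$, while the right side is $O(k^{r+7})$.

The *threshold code* of a number $X\in\{1,\dots,q\}$ consists of the $q-1$ indicators of the events $X\le t$, for $1\le t<q$. A tree of rank 1 reads $X$ by testing them in order until one is nonzero. Any conjunction of tests on the code confines $X$ to an interval.

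The distribution $D$ consists of the following independent groups.

1. *Target groups $Z_1,\dots,Z_r$.* If $s=0$, then $Z_i$ is a single uniformly distributed attribute $x_i$. If $s>0$, then $Z_i$ is uniform in $\{1,\dots,k\}$ and is given by its threshold code.

2. *Address groups $U_1,\dots,U_{\rho-1}$.* Each $U_j$ is uniform in $\{1,\dots,B\}$ and is given by its threshold code.

3. *The tag group $Y$.* Draw $W$ uniformly from $\{1,\dots,L\}$. Independently draw bits $V_1,\dots,V_w$, each equal to 1 with probability $1/(2k)$, and put $V_0=1$. The attributes of $Y$ are
$$y_{t,i}=\begin{cases}1,&W<t,\\ V_i,&W=t,\\ 0,&W>t,\end{cases}\qquad 1\le t\le L,\quad 0\le i\le w.$$
Their number $\nu=(w+1)L$ satisfies $m\nu=B/k^2$.

These groups use at most $\rho B+rk\le n$ attributes. The remaining attributes are constantly 0. The target is
$$f=Z_1+\dots+Z_r\bmod m.$$
Reading the $Z_i$ one after another gives a tree of rank at most $r$, which also defines $f$ outside the support of $D$.

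The *cell* of an example is $(U_1,\dots,U_{\rho-1},W)$. An index $i\ge1$ is a *tag* of the example if $V_i=1$ for this example and for no other example in its cell.

**Lemma 2** *With probability at least $1-3\cdot2^{-k}$, every example has a tag. In that case $\operatorname{rank}(S)\le\rho$.*

*Proof.* By (1) there are at least $N$ equally likely cells. A given example therefore shares its cell with $2k$ or more others with probability at most
$$\binom N{2k}N^{-2k}\le\frac1{(2k)!}\le2^{1-2k}.$$
If it shares its cell with fewer, each index is independently a tag with probability at least
$$\frac1{2k}\Big(1-\frac1{2k}\Big)^{2k-1}\ge\frac1{2ek}.$$
The example then lacks a tag with probability at most $e^{-w/(2ek)}\le2^{-2k}$. A union bound over the $N\le2^k$ examples proves the first claim.

For the second claim, read $U_1,\dots,U_{\rho-1}$ by a tree of rank at most $\rho-1$. At each of its leaves attach the following tree of rank at most 1. For $t=1,\dots,L$ in turn, and for each example at that leaf with $W=t$, test $y_{t,i}$, where $i$ is a tag of the example. Output the example's label if the value is nonzero, and continue otherwise. Every example answers 0 to all tests before its own and 1 to its own, so the tree is consistent. ∎

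**Lemma 3** *With probability at least $1-2^{-k}$, every leaf $\lambda$ of every consistent tree satisfies*
$$\Pr[\lambda]<\frac{mk^3}{\eta N}.$$
*On the same event, if $s=0$ and one of $x_1,\dots,x_r$ is not tested on the path to $\lambda$, then $\Pr[\lambda]<mk^3/N$.*

*Proof.* We count the events of positive probability that conjunctions of tests define. On each target or address group there are at most $B^2$ possibilities. Among conditions $y_{t,i}=1$, those with the smallest $t$ imply the others. Among conditions $y_{t,i}=0$, those with the largest $t$ imply the others. The tag group thus contributes at most $(1+L2^{w+1})^2$ possibilities. Altogether there are $e^{O(k^2)}$ events.

Suppose that such an event $A$ and a class $b$ satisfy $\Pr[x\in A,\ \text{label}=b]\ge k^3/N$. The sample then contains no example in $A$ labeled $b$ with probability at most $e^{-k^3}$. So, with probability at least $1-2^{-k}$, all such pairs occur in the sample.

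Now let $b$ differ from the label of a leaf $\lambda$ of a consistent tree. Then $\Pr[\lambda,\ \text{label}=b]<k^3/N$. Given any instance, each label has probability at least $\eta/m$, which yields the first bound. In the second case, $f$ is uniformly distributed given $\lambda$, and hence so is the noisy label. ∎

From now on we consider only leaves of positive probability. Put $\theta=k^{-2}$. Call a leaf *thin* if either

- $\ell_{U_j}=0$ and $p_{U_j}\le\theta$ for some $j$, or
- $p_Y\le\theta(\theta B)^{-\ell_Y}$.

**Lemma 4** *In any tree, the thin leaves have total probability at most $2/k$. If a leaf $\lambda$ is not thin and its path has at most $\rho-g$ light edges at address and tag attributes, where $g\ge1$, then*
$$\Pr[\lambda]\ge\frac{(B/k^2)^g}{2uk^rN}.$$

*Proof.* Apply Lemma 1(ii) to each $U_j$ with $\ell=0$, and to $Y$ with every $\ell$. Since $m\nu=\theta B$, the thin leaves have probability at most
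$$(\rho-1)\theta+\sum_{\ell\ge0}\theta(\theta B)^{-\ell}\frac{(\theta B)^\ell}{\ell!}=(\rho-1+e)\theta\le\frac2k.$$

For the second claim, suppose that $j$ address groups have no light edge on the path to $\lambda$. Each of these has $p_G>\theta$. The other $\rho-1-j$ address groups have $p_G\ge1/B$ and use at least one light edge each. Consequently $\ell_Y\le j+1-g$. Each target group has $p_G\ge1/k$. As $\theta B\ge1$, we obtain
$$\Pr[\lambda]\ \ge\ k^{-r}\cdot\theta^jB^{-(\rho-1-j)}\cdot\theta(\theta B)^{-(j+1-g)}\ =\ k^{-r}(\theta B)^gB^{-\rho}.$$
Now use (1). ∎

The three lemmas combine to give the lower bound.

**Theorem 5** *Fix $m\ge2$, integers $0\le s<r$, and $0<a<r-s$, and define $C$ and $c$ as above. For all sufficiently large $n$ and every $N$ with $n^C\le N\le2^{n^c}$, there are a target $f$ of rank at most $r$ and a distribution $D$ with the following property. For every noise rate $n^{-a}\le\eta\le1/2$, with probability at least $1-4\cdot2^{-n^c}$, a sample of size $N$ has a consistent tree, and every pruning of every consistent tree of excess at most $s$ has accuracy at most*
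$$\frac1m+O(n^{-c}).$$
*If $s=0$, the target is $x_1+\dots+x_r\bmod m$. On the same event, each consistent tree of minimum rank then tests none of $x_1,\dots,x_r$, except on instances of total probability $O(n^{-c})$.*

*Proof.* Assume the events of Lemmas 2 and 3, and let $T$ be consistent with excess at most $s$. Its paths have at most $\rho+s$ light edges. We claim that

$(*)$ every leaf whose path has at least $r$ light edges at target attributes is thin.

Otherwise Lemma 4 applies with $g=r-s$. By (2) the leaf then has probability at least $mk^3/(\eta N)$, contrary to Lemma 3.

A pruning of $T$ is constant on each leaf of $T$. Its accuracy is therefore at most
$$\sum_\lambda\max_b\Pr[\lambda,\ f=b].\tag{3}$$

Suppose first that $s>0$. Given $\lambda$, the number $Z_i$ is independent of the other groups and is uniform on an interval of $k\,p_{Z_i}(\lambda)$ integers. Hence, for all $i$ and $b$,
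$$\Pr[\lambda,\ f=b]\le\frac{\Pr[\lambda]}m+\frac{\Pr[\lambda]}{k\,p_{Z_i}(\lambda)}.$$
By $(*)$, a leaf that is not thin has $\ell_{Z_i}=0$ for some $i$. Use that $i$ in the inequality. By Lemma 1(ii), the last terms add up to at most $1/k$ for each $i$. Including the thin leaves, (3) is at most $1/m+(r+2)/k$.

Now let $s=0$. Consider a path that tests at least one target attribute and takes a light edge at every such test. If it tests all $r$ of them, its leaf is thin by $(*)$. If it does not, its leaf is again thin. Otherwise Lemma 4 with $g=1$, together with (2), would give the leaf probability at least $mk^3/N$, contrary to the second part of Lemma 3.

Whether $T$ tests any target attribute on an instance depends only on the other attributes. Whenever it does, at least one of the $m^r$ assignments to $x_1,\dots,x_r$ follows a light edge at every target test, and so reaches a thin leaf. Thus $T$ tests a target attribute with probability at most $2m^r/k$. On all other leaves $f$ is uniformly distributed, and (3) is at most $1/m+2m^r/k$. ∎

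For a constant noise rate we may take $a=1/4$, which gives $C=1$. The theorem then covers every sample size from $n$ to $2^{n^c}$.

The distribution depends on $N$, as the pac model permits. For the target $x_1$, the conclusion cannot hold at every stage of a growing sample. Suppose that adding one example raises the rank to a finite value $R$, and split the sample on $x_1$. One part has rank at most $R$. The others lie in the previous sample and have rank at most $R-1$. At that stage, then, some tree of minimum rank has $x_1$ at its root.

## 3 Tolerating lower noise rates

The condition $s<r$ in Theorem 5 is necessary. Attaching a consistent tree of minimum rank to every leaf of a tree for $f$ gives a consistent tree of excess at most $r$ that can be pruned to $f$.

The bound $r-s$ on the exponent $a$ is also best possible. To show this we use a standard variant of Occam's razor [3]. Let $E$ be the number of corrupted labels, and put $E_0=2\eta N+\ln(2/\delta)$ for $0<\delta<1$.

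**Lemma 6** *Let $\mathcal H$ be a fixed finite class of functions. With probability at least $1-\delta$, we have $E\le E_0$, and every member of $\mathcal H$ consistent with $S$ has error at most $8(E_0+\ln|\mathcal H|)/N$.*

*Proof.* Markov's inequality applied to $e^E$ gives $\Pr[E>E_0]\le e^{(e-1)\eta N-E_0}\le\delta/2$.

A consistent function differs from $f$ on exactly $E$ sampled instances. If its error $\epsilon$ exceeds the stated bound, then $E_0\le\epsilon N/2$. By Chernoff's bound, it differs from $f$ on at most $E_0$ sampled instances with probability at most $e^{-\epsilon N/8}\le\delta/(2|\mathcal H|)$. Sum over $\mathcal H$. ∎

**Theorem 7** *Fix $m\ge2$ and $0\le s<r$. There is an algorithm, not necessarily efficient, that returns a consistent tree of excess at most $s$ whenever the sample has a consistent tree. For every target of rank at most $r$ and every distribution, with probability at least $1-\delta$, any tree that it returns has error*
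$$O\!\left(\Big(\eta\,n^{r-s}+\frac{n^r\ln(2/\delta)}N\Big)\log n\right).$$

*Proof.* Let $T$ be a consistent tree of minimum rank. By exhaustive search, find a tree $H$ of rank at most $r$ that misclassifies the fewest examples. It misclassifies at most $E$ of them. Mark every node of $T$ reached by such an example. There are at most $(n+1)E$ marked nodes and at most $mnE+1$ maximal unmarked subtrees.

Replace each maximal unmarked subtree of rank at least $r-s$ by a copy of $H$. The result is consistent, since $H$ agrees with all examples reaching these subtrees. Each replacement raises the rank of a subtree by at most $s$, so the excess is at most $s$.

By Lemma 1(i), each remaining maximal unmarked subtree has at most $2(mn)^{r-s-1}$ nodes, and $H$ has at most $2(mn)^r$. Describe the result by listing the nodes of $H$ in preorder, followed by those of the modified $T$, with a single special symbol for each copy of $H$. If $E\le E_0$, this takes $O(E_0n^{r-s}+n^r)$ symbols from an alphabet of size $n+m+1$. Apply Lemma 6 to the class of functions having descriptions of that length. ∎

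The failure in Theorem 5 is not forced by consistency alone. On the same samples, minimizing size can succeed where minimizing rank fails.

**Corollary 8** *In the setting of Theorem 5 with $s=0$, suppose also that $\eta\le n^{-1/10}$. Then, with probability $1-O(1/n)$, every consistent tree with the fewest nodes has error $O(n^{-1/20})$.*

*Proof.* Assume the event of Lemma 2. An example with $W=t$ and tag $i$ is the only example satisfying a certain conjunction of at most $2\rho\le2k$ tests. It consists of at most two tests for each $U_j$, the test $y_{t,i}=1$, and, if $t>1$, the test $y_{t-1,0}=0$.

Separate the corrupted examples from one another by a tree with at most $E$ internal nodes. Below each of them test its conjunction, and output its label if the conjunction holds. At all other leaves attach the constant-size tree for $f$. This gives a consistent tree with $O((E+1)k)$ nodes.

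Apply Lemma 6 with $\delta=1/n$ to the trees with $O(E_0k)$ nodes. It bounds the error by $O((\eta+(\log n)/N)\,k\log n)$. This is $O(n^{-1/20})$ because $c\le1/24$ and $N\ge n$. ∎

## 4 Selecting attributes by information gain

Theorem 5 covers every attribute selection rule. It does not cover operations that move a subtree upwards or turn paths into shortened rules, since a relevant attribute may still occur in a rarely visited part of the tree. For selection by information gain we can exclude these operations too.

As in [6], we now allow attributes of varying arity. There are two classes, one binary attribute $z$, and $n$ attributes $U_1,\dots,U_n$ of arity $B$. The distribution is uniform and the target is $z$.

FINDMIN calls FIND$(S,R)$ for $R=0,1,\dots$ until a call succeeds. FIND returns a leaf if the labels in $S$ agree, and otherwise fails if $R=0$. In the remaining case it goes through the attributes that split $S$, calling itself with bound $R-1$ on each part.

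- If all these calls succeed, it returns the resulting tree.
- If exactly one fails, it repeats that call with bound $R$, and returns the resulting tree or fails accordingly.
- If two or more fail, it tries the next attribute, and fails when none is left.

The call FIND$(S,R)$ succeeds if and only if $\operatorname{rank}(S)\le R$ [5, 6]. We say that FINDMIN is *gain-ordered* if every call tries the attributes in order of decreasing information gain [11], with ties broken arbitrarily.

**Theorem 9** *Let $0<\eta\le1/2$ and $0<\delta<1$, let $d\ge1$ be an integer, and put $\Lambda=\ln(6(nB)^d/\delta)$. Suppose that $n\ge d+\Lambda$ and $N=KB^d$, where*
$$2\Lambda/\eta\le K\le\sqrt{B/6}.$$
*Then, for the uniform distribution and the target $z$, the following hold with probability at least $1-\delta$.*

(i) *Every consistent tree of minimum rank tests $z$ on at most a fraction $2(d+1)/B$ of the instances.*

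(ii) *The tree returned by gain-ordered FINDMIN does not contain $z$. Hence every classifier using only attributes that occur in this tree has error exactly $1/2$.*

*Proof.* A *$j$-cell* is a set of instances obtained by fixing $j$ of the attributes $U_i$. Its two *halves* are obtained by fixing $z$ as well. There are at most $(nB)^d$ $d$-cells. We claim that, with probability at least $1-\delta$, each of them has two properties:

(a) each of its halves contains examples with both labels;

(b) some $U_i$ takes distinct values on all of its examples.

For one cell, (a) fails with probability at most $4e^{-\eta K/2}\le4e^{-\Lambda}$. The cell holds more than $2K$ examples with probability at most $e^{-K/3}\le e^{-\Lambda}$. If it holds at most $2K$, each of the $n-d$ unfixed attributes $U_i$ independently repeats a value with probability at most $2K^2/B\le1/3$. Then (b) fails with probability at most $e^{-\Lambda}$. A union bound proves the claim.

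Let $j\le d$. By (b), the examples in a $j$-cell have rank at most $d+1-j$. The examples in either half have rank at least $d+1-j$. Indeed, a tree of smaller rank may be assumed to test only attributes that are not fixed in the half. Following its light edges, we reach a leaf after at most $d-j$ tests, and by (a) this leaf receives both labels. In particular, $\operatorname{rank}(S)=d+1$.

For (i), consider a path that takes the light edge at $z$. It has at most $d$ other light edges, but by (a) it tests at least $d+1$ attributes $U_i$. So it takes the heavy edge at one of its first $d+1$ tests of these attributes. A random instance does this with probability at most $(d+1)/B$. Half of the instances tested on $z$ take the light edge there, which proves (i).

For (ii), FINDMIN returns the result of FIND$(S,d+1)$. We show by downward induction on $j\le d$ that the call on a $j$-cell with bound $d+1-j$ returns a tree without $z$.

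If $j=d$, then by (b) some attribute leaves no mixed labels in any part, and so attains the largest possible gain. The attribute tried first must do the same. By (a) it is not $z$, and all its sons are leaves.

If $j<d$, then $z$ is rejected if it is tried, because the calls on both halves fail with bound $d-j$. The first $U_i$ tried is accepted, because the calls on all its parts succeed with that bound. These parts are $(j+1)$-cells, and the induction hypothesis applies. ∎

For example, take $B=n$ and fix $\eta$, $\delta$ and $d$. For large $n$, the theorem covers all sample sizes from a constant times $n^d\log n$ to $n^{d+1/2}/\sqrt6$. The distribution is the same for every $d$.

These examples show that growing a consistent tree of minimum rank and pruning it afterwards cannot, in general, replace the noise handling that [7, 12] build into the search. They do not tell how much of the loss in Elomaa's experiments had this cause. The main question left is whether minimum-rank trees can fail in the same way under a product distribution on Boolean attributes, and at what noise rate.

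## References

[1] D. Angluin and P. Laird, Learning from noisy examples. *Machine Learning* 2 (1988) 343–370.

[2] G. Blanc, J. Lange, M. Qiao and L.-Y. Tan, Decision tree heuristics can fail, even in the smoothed setting. arXiv:2107.00819, 2021.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, Occam's razor. *Information Processing Letters* 24 (1987) 377–380.

[4] Y. Dahiya and M. Mahajan, On (simple) decision tree rank. arXiv:2209.12877, 2022.

[5] A. Ehrenfeucht and D. Haussler, Learning decision trees from random examples. *Information and Computation* 82 (1989) 231–246.

[6] T. Elomaa, Extending the learnability of decision trees (extended abstract). In *Proc. Third International Conference on Tools for Artificial Intelligence*, 1991.

[7] T. Elomaa and J. Kivinen, Learning decision trees from noisy examples. Technical report, Department of Computer Science, University of Helsinki, 1991.

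[8] M. Kearns and Y. Mansour, A fast, bottom-up decision tree pruning algorithm with near-optimal generalization. In *Proc. ICML*, 1998.

[9] N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran, Benign, tempered, or catastrophic: toward a refined taxonomy of overfitting. In *Proc. NeurIPS*, 2022.

[10] N. Manoj and N. Srebro, Shortest program interpolation learning. In *Proc. COLT*, 2023.

[11] J. R. Quinlan, Induction of decision trees. *Machine Learning* 1 (1986) 81–106.

[12] Y. Sakakibara, Noise-tolerant Occam algorithms and their applications to learning decision trees. *Machine Learning* 11 (1993) 37–62.

[13] L. G. Valiant, A theory of the learnable. *Communications of the ACM* 27 (1984) 1134–1142.
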